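# Sample Reuse in Quadratically Regularized Methods: Many Weakly Convex Constraints at the Statistical Cost of One Feasibility Check

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning problems with fairness or error-rate requirements lead to optimization with non-smooth, weakly convex expectation constraints. Ma, Lin and Yang (2020) find a nearly $\epsilon$-stationary point of such a problem from $\tilde O(\epsilon^{-6})$ samples. Their criterion depends on the constraint levels at scale $\epsilon^2$. Later work reaches $\tilde O(\epsilon^{-5})$, but for a criterion that tolerates constraint errors of order $\epsilon$. We show that, when samples are stored and reused, $\tilde O(\epsilon^{-4})$ samples suffice for the original criterion, for any number $m$ of constraints. This is the cost of checking the constraints at a single point to accuracy $\epsilon^2$. The method runs in polynomial time and makes $\tilde O(\epsilon^{-5})$ evaluations of sampled values and subgradients. Both bounds are polylogarithmic in $m$ and independent of the dimension and the Slater margin. A feasible start gives an exactly feasible output. We also prove that every algorithm needs $\Omega(\epsilon^{-4}\log(m+1))$ samples, however often it reuses them.

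## 1 Introduction

We consider the constrained problem
$$
\min_{x\in\mathcal X} f_0(x)\quad\text{s.t.}\quad g(x):=\max_{i=1,\dots,m}f_i(x)\le 0, \tag{1}
$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Each $f_i$ is weakly convex, possibly non-smooth, and known only through random data.

Ma, Lin and Yang (2020) approach (1) by adding a quadratic centered at $x$ to the objective and to the constraints. They call $x$ *nearly $\epsilon$-stationary* if it lies within $\epsilon$ of the solution of this convex subproblem. Their main theorem reduces (1) to $O(\epsilon^{-2})$ subproblems, each solved to accuracy $O(\epsilon^2)$. Estimating a constraint to that accuracy takes about $\epsilon^{-4}$ samples. Paying this at every iteration gives their stochastic bound $\tilde O(\epsilon^{-6})$.

We show that this price has to be paid only once. Simply reusing one empirical average is not enough. The iterates depend on the data, and in high dimension they can move to points where the empirical constraints are wrong. Our method limits how the iterates see the data and corrects the remaining bias.

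We count two resources separately. A *sample* is an independent data point. An *evaluation* computes the sampled values and subgradients for one data point at one $x$. The two counts agree for a method that discards each sample after one use.

### 1.1 Data-Dependent Constraints in Machine Learning

In multi-class Neyman–Pearson classification, each constraint bounds the expected loss on one class. In fair classification, constraints compare expected predictions across groups, and there can be very many groups. In both cases the constraints should hold on the population and not just on the training set. New data are costly, while stored data can be read again. The number of samples therefore decides whether a guarantee is available, and the number of evaluations measures the work.

### 1.2 Contributions

- We find a nearly $\epsilon$-stationary point, in exactly the sense of Ma, Lin and Yang, with $\tilde O(\epsilon^{-4})$ samples and $\tilde O(\epsilon^{-5})$ evaluations in the same run (Theorem 1).
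- Their bound is polynomial in $m$, the diameter of $\mathcal X$ and the inverse Slater margin. Ours is polylogarithmic in $m$ and involves neither of the other two. It holds with high probability for one identified iterate.
- The sample bound is optimal in $\epsilon$ up to logarithmic factors, even among algorithms with unlimited computation (Theorem 5).

| Method | Constraint tolerance | Samples | Evaluations |
|---|---|---|---|
| Ma, Lin and Yang (2020) | $\epsilon^2$ | $\tilde O(\epsilon^{-6})$ | $\tilde O(\epsilon^{-6})$ |
| Liu and Xu (2025) | $O(\epsilon)$ | $O(\epsilon^{-6})$ | $O(\epsilon^{-6})$ |
| Chen et al. (2025) | $O(\epsilon)$ | $\tilde O(\epsilon^{-5})$ | $\tilde O(\epsilon^{-5})$ |
| Theorem 1 | $\epsilon^2$, or $0$ from a feasible start | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-5})$ |

## 2 Related Work

Without functional constraints, $O(\epsilon^{-4})$ stochastic subgradients suffice (Davis and Drusvyatskiy, 2019), and Li and Pan (2026) prove a matching oracle lower bound. For non-smooth expectation constraints, Boob et al. (2023) and Yang et al. (2025) also obtain the exponent 6. Liu and Xu (2025) reduce the number of subgradients to $O(\epsilon^{-4})$ but use $O(\epsilon^{-6})$ constraint values. The best total known to us is that of Chen et al. (2025), shown above.

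Other recent results concern different settings. Tang et al. (2026) state an $O(\epsilon^{-3})$ bound when the sampled functions have Lipschitz gradients. Deng et al. (2026) obtain $\tilde O(\epsilon^{-4})$ using a projection onto the feasible set, which is unknown in (1). With exact oracles, Jia and Grimmer (2022) show that the regularized scheme can keep its iterates feasible without a constraint qualification. Our outer loop follows that observation and uses a classical improvement function (see Sagastizábal and Solodov, 2005). Cotter et al. (2019) study the generalization of constraints through a separate validation set.

Data reuse is the subject of adaptive data analysis. Bassily et al. (2016) answer $k$ adaptive queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ samples, and Nissim et al. (2018) show that arguments based on post hoc generalization cannot do better. The smaller rate $\sqrt k/\alpha+\alpha^{-2}$ is the subject of recent work by Gribelyuk et al. (2026), and we claim no priority for that rate. We need a version that charges for selections among hidden answers rather than for the answers themselves, and we prove it in full (Theorem 3). It builds on holdout reuse and description-length bounds (Dwork et al., 2015), mistake-driven updates (Hardt and Rothblum, 2010) and the exponential mechanism (McSherry and Talwar, 2007).

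Several optimization tools are also borrowed. The inner solver is stochastic mirror descent (Nemirovski et al., 2009) with a predictable term (Rakhlin and Sridharan, 2013), restricted to a small ball as in Carmon et al. (2021). Function differences are estimated at a random point of a segment, as in Cutkosky et al. (2023). Their dyadic arrangement resembles the tree-based estimator of Arora et al. (2023).

## 3 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and $t_+=\max\{t,0\}$. Fix $\hat\rho>\rho\ge0$. Let $\partial f_i(x)$ be the set of vectors $v$ such that
$$
f_i(y)\ge f_i(x)+v^\top(y-x)-\tfrac\rho2\|y-x\|^2\quad\text{for all }y\in\mathcal X. \tag{2}
$$
Every subgradient of a $\rho$-weakly convex function satisfies (2). For $x\in\mathcal X$, put
$$
F_x(y)=f_0(y)+\tfrac{\hat\rho}2\|y-x\|^2,\qquad G_x(y)=g(y)+\tfrac{\hat\rho}2\|y-x\|^2,
$$
$$
\hat x=\arg\min\{F_x(y):y\in\mathcal X,\ G_x(y)\le0\}. \tag{3}
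$$

**Assumption 1.**

- **A.** We can draw and store independent samples $\xi\sim P$. For any $x\in\mathcal X$ and stored $\xi$, we can compute measurable estimates $\theta_i(x,\xi)$ for $1\le i\le m$ and $\zeta_i(x,\xi)$ for $0\le i\le m$. They satisfy $\mathbb E\theta_i(x,\xi)=f_i(x)$ and $\mathbb E\zeta_i(x,\xi)\in\partial f_i(x)$.
- **B.** $|\theta_i(x,\xi)|\le M_0$ and $\|\zeta_i(x,\xi)\|\le M_1$.
- **C.** We know $x_0\in\mathcal X$, $\gamma\in[0,\epsilon^2]$ and $\Delta$ with $g(x_0)\le\gamma$ and $f_0(x_0)-\inf_{\mathcal X}f_0\le\Delta$.
- **D.** Problem (3) is feasible whenever $x\in\mathcal X$ and $g(x)\le\gamma$.

Part A is the expectation model that Ma, Lin and Yang give as the typical case of their stochastic assumption. It excludes a black box whose randomness cannot be replayed. The sampled functions need not be weakly convex or even continuous. If B holds only almost surely for each $x$, truncation makes it hold everywhere without changing any expectation.

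Part D is automatic when $\gamma=0$. For $\gamma=\epsilon^2$ and $\hat\rho\le\rho+\rho_\epsilon$, it follows from their *uniform Slater condition*: for some $\rho_\epsilon,\sigma_\epsilon>0$,
$$
\min_{y\in\mathcal X}\Big\{g(y)+\tfrac{\rho+\rho_\epsilon}{2}\|y-x\|^2\Big\}<-\sigma_\epsilon\quad\text{for all }x\in\mathcal X\text{ with }g(x)\le\epsilon^2 .
$$

**Definition 1** (Ma, Lin and Yang, 2020). A point $x\in\mathcal X$ is *nearly $\epsilon$-stationary* if $\|\hat x-x\|\le\epsilon$.

The point $\hat x$ is exactly feasible. Under the assumptions of Ma, Lin and Yang, its multiplier is bounded (their Lemma 1). It then has stationarity residual $O(\epsilon)$ and complementarity residual $O(\epsilon^2)$. We need no Slater margin to meet Definition 1, but the margin still enters this conversion to KKT residuals.

We write
$$
\mu=\hat\rho-\rho,\quad r=\frac\epsilon2,\quad \kappa=\frac{\mu\epsilon^2}8,\quad T_0=\Big\lceil\frac{2\gamma}\kappa\Big\rceil,\quad \bar\Delta=\Delta+M_1rT_0,
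$$
$$
N=\frac{M_0^2}{\mu^2\epsilon^4}+\frac{\bar\Delta M_1^2}{\mu^3\epsilon^4}. \tag{4}
$$
Thus $\bar\Delta=\Delta$ if $\gamma=0$, and $\bar\Delta=\Delta+O(\epsilon)$ in general. We take $\epsilon$ small enough that $\hat\rho\epsilon\le M_1$ and $\kappa\le\min\{M_0,\Delta\}$. With failure probability $\delta$, the notation $\tilde O$ hides powers of $\log(2+mN/\delta)$. All proofs are in the appendix.

## 4 Quadratically Regularized Method with Sample Reuse

Attach to every sample an independent uniform variable $U\in[0,1]$, regarded from now on as part of $\xi$. Define
$$
\mathcal D_i(x,y;\xi)=\zeta_i\big(x+U(y-x),\xi\big)^\top(y-x).
$$

**Lemma 1.** Each $f_i$ is $M_1$-Lipschitz on $\mathcal X$. For $x,y\in\mathcal X$, we have $\mathbb E\mathcal D_i(x,y;\xi)=f_i(y)-f_i(x)$ and $|\mathcal D_i(x,y;\xi)|\le M_1\|y-x\|$.

Let $I_t=\{1,\dots,m\}$ for $t<T_0$ and $I_t=\{0,\dots,m\}$ otherwise. At iteration $t$ we approximately minimize
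$$
h_t(y)=\max_{i\in I_t}\big\{f_i(y)-\mathbf 1_{\{i=0\}}f_0(x_t)\big\}+\tfrac{\hat\rho}2\|y-x_t\|^2 \tag{5}
$$
over $\mathcal Y_t=\{y\in\mathcal X:\|y-x_t\|\le r\}$. The first $T_0$ iterations serve to remove the initial violation.

The method also forms estimates $u_{t,i}$ of $f_i(x_t)$ for $1\le i\le m$. Until the last step, these affect the iterates only through randomly drawn constraint indices.

> **Algorithm 1: Outer loop**
>
> 1. Set $T=T_0+\lceil2\bar\Delta/\kappa\rceil+1$. Form $u_0$ as in Section 4.2.
> 2. For $t=0,\dots,T-1$:
>    - Compute $x_{t+1}\in\mathcal Y_t$ by Algorithm 2, and form $u_{t+1}$.
>    - Let $v_t$ be the mean of $\mathcal D_0(x_t,x_{t+1};\xi)$ over $K$ fresh samples, with $K$ from (7).
> 3. Return $x_t$ for the first $t<T$ that fails the progress test below, or $x_0$ if there is none.

The progress test is
$$
\max_i u_{t+1,i}\le\big(\max_i u_{t,i}\big)_+-\tfrac58\kappa\quad\text{and}\quad\big(t<T_0\ \text{ or }\ v_t\le-\tfrac58\kappa\big). \tag{6}
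$$

**Definition 2.** A run is *accurate* if the following hold for all relevant $t$ and $i$:

- (a) $|u_{t,i}-f_i(x_t)|\le\kappa/16$;
- (b) $|v_t-f_0(x_{t+1})+f_0(x_t)|\le\kappa/8$;
- (c) $h_t(x_{t+1})\le\min_{\mathcal Y_t}h_t+\kappa/4$.

**Lemma 2.** An accurate run returns a nearly $\epsilon$-stationary point $x$ with $g(x)\le\gamma$.

**Theorem 1.** Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a point $x$ with
$$
\|\hat x-x\|\le\epsilon\quad\text{and}\quad g(x)\le\gamma .
$$
On every run it uses
$$
\tilde O(N)\ \text{ samples}\qquad\text{and}\qquad \tilde O\Big(N+\frac{\bar\Delta M_1}{\mu^2\epsilon^3}\sqrt N\Big)\ \text{ evaluations}.
$$
For fixed problem constants, these are $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-5})$.

**Remark 1.** The first term of (4) is the cost of estimating the constraints at one fixed point to accuracy $\kappa$. The second has the form of the usual bound for unconstrained weakly convex optimization. The two costs add.

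### 4.1 Oracle for the Subproblem

Inside $\mathcal Y_t$, Lemma 1 estimates $f_i(y)-f_i(x_t)$ with noise of size $O(\epsilon)$. Given $u_t$, about $\epsilon^{-2}$ fresh samples therefore suffice to minimize (5) to accuracy $O(\epsilon^2)$. Set
$$
W=M_1\epsilon,\quad \Lambda=\log\frac{2T(m+5)}\delta,\quad K=\Big\lceil\Big(\frac{72W}\kappa\Big)^2\Lambda\Big\rceil,\quad \eta=\frac1W\sqrt{\frac\Lambda K},\quad \eta'=\frac r{2M_1\sqrt K}. \tag{7}
$$

> **Algorithm 2: Primal-dual method for (5)**
>
> 1. Set $z_1=x_t$, $c_0=0$, and $c_i=u_{t,i}$ for $i\ge1$.
> 2. For $s=1,\dots,K$:
>    - Draw $i_s\in I_t$ from $\lambda_s$, where $\lambda_{s,i}\propto\exp\big(\eta sc_i+\eta\sum_{s'<s}w_{s',i}\big)$.
>    - Draw a fresh sample $\xi_s$.
>    - Set $w_{s,i}=\mathcal D_i(x_t,z_s;\xi_s)+\frac{\hat\rho}2\|z_s-x_t\|^2$ for $i\in I_t$.
>    - Set $V_s=\zeta_{i_s}(z_s,\xi_s)+\hat\rho(z_s-x_t)$ and $z_{s+1}=\mathrm{Proj}_{\mathcal Y_t}(z_s-\eta'V_s)$.
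> 3. Return $x_{t+1}=\frac1K\sum_{s=1}^Kz_s$.

Projection onto $\mathcal Y_t$ reduces to projections onto $\mathcal X$ and a scalar search for the multiplier of the ball constraint.

**Theorem 2.** With probability at least $1-\delta/2$, condition (b) of Definition 2 holds and, for every $t<T$,
$$
h_t(x_{t+1})\le\min_{\mathcal Y_t}h_t+\frac\kappa8+2\max_{1\le i\le m}|u_{t,i}-f_i(x_t)| .
$$

### 4.2 Oracle for the Constraint Values

It remains to form accurate $u_t$ from reused data. We first describe an estimator for the following protocol, with integer parameters $k,p\ge1$ and $\alpha\in(0,1]$. There are at most $k$ rounds, each with two steps.

1. A user submits at most $p$ *queries*, which are functions $q$ of $\xi$ with values in $[-1,1]$. The estimator stores an answer $a(q)$ for each, without revealing it.
2. The user names at most $p$ *scores*. Each is a function of the vector of all stored answers and is $(1/\alpha)$-Lipschitz in the maximum norm. The user receives one index, drawn with probability proportional to the exponential of its score. We call this a *selection*.

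The user's moves may depend on earlier selections and on randomness independent of the estimator. For a failure probability $\delta'\in(0,1)$, set
$$
J=\lceil\log_2k\rceil+2,\quad \tau=\frac\alpha{4J},\quad L=\log\frac{2000k^2J^2p}{\tau^2\delta'},\quad n=\Big\lceil\frac{128L}{\tau^2}+\frac{128L\sqrt{3kJL}}\tau\Big\rceil .
$$
The estimator holds independent blocks $S_0,\dots,S_{J+1}$ of $n$ samples each. Write $Pq$ for the population mean of $q$ and $P_jq$ for its mean on $S_j$. Let $\psi$ clip a number to $[-1,1]$.

For each *level* $j=1,\dots,J$, the estimator keeps a function $b_j$ of $\xi$, initially zero. It uses $b_j$ to predict the disagreement between two consecutive blocks, with residual
$$
e_j(q)=(P_j-P_{j+1})q-8P_0\big(\psi(b_j)q\big).
$$

> **Algorithm 3: Answering a nonempty list of queries**
>
> 1. For $j=1,\dots,J$, repeat the following as long as level $j$ has made fewer than $k$ updates over all rounds.
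>    - Give each pair $(q,\varsigma)$, with $q$ in the list and $\varsigma=\pm1$, the value $\varsigma e_j(q)$. Give the option "stop" the value $2\tau$.
>    - Draw an option with probability proportional to $\exp(L\cdot\text{value}/\tau)$.
>    - On "stop", go to the next level. Otherwise update $b_j\leftarrow b_j+\varsigma\tau q/8$.
> 2. For each $q$ in the list, store $a(q)=P_1q-8\sum_{j=1}^JP_0(\psi(b_j)q)$.

Only the values of $b_j$ on $S_0$ need to be kept. Hence each query is evaluated just once on each sample.

**Theorem 3.** Algorithm 3 uses $(J+2)n=O\big(L^4(\alpha^{-2}+\sqrt k/\alpha)\big)$ samples. For every user, with probability at least $1-\delta'$, all stored answers satisfy $|a(q)-Pq|\le\alpha$.

The idea is that $a(q)=P_{J+1}q+\sum_je_j(q)$, and the updates keep the residuals small. The first blocks may be overfitted. However, the number of updates decays geometrically with the level, so the last block does not influence the queries.

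Evaluating all stored samples at every outer iteration would take $\tilde O(\epsilon^{-6})$ evaluations. To avoid this, we estimate short increments from smaller data sets. Let $\bar\ell$ be the least nonnegative integer with $2^{\bar\ell}M_1r\ge M_0$. For $\ell=0,\dots,\bar\ell$, put $B_\ell=\min\{2^\ell M_1r,M_0\}$ and run a separate estimator, with its own samples, answers $a_\ell$, and parameters
$$
k=TK+1,\qquad p=m+1,\qquad \alpha_\ell=\frac{\kappa}{80\Lambda(\bar\ell+1)B_\ell},\qquad \delta'=\frac{\delta}{2(\bar\ell+1)} .
$$
Let $\ell(t)$ be the largest $\ell\le\bar\ell$ such that $2^\ell$ divides $t$, so $\ell(0)=\bar\ell$. With $\ell=\ell(t)$ and $t'=t-2^\ell$, submit $m$ queries to estimator $\ell$ and define
$$
u_{t,i}=\begin{cases}
B_\ell\,a_\ell\big(\theta_i(x_t,\cdot)/B_\ell\big),&\ell=\bar\ell,\\[2pt]
u_{t',i}+B_\ell\,a_\ell\big(\mathcal D_i(x_{t'},x_t;\cdot)/B_\ell\big),&\ell<\bar\ell .
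\end{cases} \tag{8}
$$

**Theorem 4.** With probability at least $1-\delta/2$, the estimates (8) satisfy condition (a) of Definition 2. Forming them takes $\tilde O(N)$ samples and $\tilde O\big(N+TM_1r\sqrt N/\kappa\big)$ evaluations.

The draws in Algorithm 3 take $\tilde O(mN^2)$ arithmetic operations in total, so the method runs in polynomial time. When $m$ is at most of order $\epsilon^{-2}$, this overhead can be removed.

**Proposition 1.** If $m\le K$, a variant of the method satisfies Theorem 1 and, for fixed problem constants, uses $\tilde O(md\,\epsilon^{-5})$ arithmetic operations in addition to its evaluations and $TK$ projections.

## 5 Lower Bound

Definition 1 forces an algorithm to resolve the constraint levels at scale $\epsilon^2$. This is true even for convex problems in the plane, and even if the output is allowed to be infeasible. The factor $\log(m+1)$ comes from a standard testing argument, and a similar factor appears in Abronin et al. (2026).

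**Theorem 5.** Let $m\ge1$, $M_0\ge4$ and $0<\epsilon\le1/100$. There is a family of instances satisfying Assumption 1 with $d=2$, $\rho=0$, $\hat\rho=1$, $M_1=\Delta=2$ and $\gamma=0$, and satisfying the uniform Slater condition with $\rho_\epsilon=1$ and $\sigma_\epsilon=1/4$, with the following property. If an algorithm draws at most $n$ samples and returns a nearly $\epsilon$-stationary point with probability at least $3/4$ on every instance, then
$$
n\ge\frac{M_0^2\log(m+1)}{20480\,\epsilon^4}.
$$

## 6 Conclusion

With stored data, the sample complexity of finding a nearly $\epsilon$-stationary point of (1) is $\tilde\Theta(\epsilon^{-4})$, with only polylogarithmic dependence on the number of constraints. The same method lowers the evaluation count of Ma, Lin and Yang from $\tilde O(\epsilon^{-6})$ to $\tilde O(\epsilon^{-5})$. Our lower bound concerns samples only. The upper bound uses bounded estimates, as theirs does, and we have not optimized its constants or logarithmic factors.

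## A Appendix

### A.1 Proof of Lemma 1

Let $\phi(s)=f_i(x+s(y-x))$ and $v(s)=\mathbb E\zeta_i(x+s(y-x),\xi)^\top(y-x)$. Then $|v(s)|\le M_1\|y-x\|$, and (2) gives
$$
\phi(s')-\phi(s)\ge v(s)(s'-s)-\tfrac\rho2\|y-x\|^2(s'-s)^2 .
$$
Apply this in both directions along a partition whose mesh tends to zero. It follows that $\phi$ is $M_1\|y-x\|$-Lipschitz. The same inequality gives $\phi'(s)=v(s)$ at every interior point where $\phi$ is differentiable. Hence $\phi(1)-\phi(0)=\int_0^1v(s)\,ds=\mathbb E\mathcal D_i(x,y;\xi)$. The bound on $|\mathcal D_i|$ follows from Assumption 1B. ∎

### A.2 Proof of Lemma 2

By (2), $F_x$ and $G_x$ are $\mu$-strongly convex. Suppose that $\hat x$ exists and $R=\|\hat x-x\|>\epsilon$. Let $s=r/R$ and $y=x+s(\hat x-x)$, so that $\|y-x\|=r$. Since
$$
\tfrac\mu2s(1-s)R^2=\tfrac\mu2r(R-r)\ge\kappa,
$$
strong convexity gives
$$
G_x(y)\le(1-s)g(x)+sG_x(\hat x)-\kappa\le g(x)_+-\kappa . \tag{9}
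$$
If also $g(x)\le0$, then $x$ is feasible for (3). Thus $F_x(\hat x)\le f_0(x)$, and in the same way
$$
F_x(y)\le f_0(x)-\kappa . \tag{10}
$$

Now consider an accurate run. If (6) holds at $t$, then (a) gives $g(x_{t+1})\le g(x_t)_+-\kappa/2$. If moreover $t\ge T_0$, then (b) gives $f_0(x_{t+1})\le f_0(x_t)-\kappa/2$. If every test passed, Lemma 1 would imply
$$
f_0(x_T)\le f_0(x_0)+M_1rT_0-(T-T_0)\kappa/2<\inf_{\mathcal X}f_0 .
$$
So there is a first failing index $t$.

The earlier tests give $g(x_t)_+\le(\gamma-t\kappa/2)_+$. Hence $g(x_t)\le\gamma$, and $g(x_t)\le0$ if $t\ge T_0$. By Assumption 1D, $\hat x_t$ exists.

Suppose $\|\hat x_t-x_t\|>\epsilon$. Then (9), together with (10) when $t\ge T_0$, gives $\min_{\mathcal Y_t}h_t\le g(x_t)_+-\kappa$. By (c),
$$
h_t(x_{t+1})\le g(x_t)_+-\tfrac34\kappa .
$$
With (a), this implies the first part of (6). If $t\ge T_0$, then $g(x_t)_+=0$ and (b) gives $v_t\le-5\kappa/8$. So the test passes at $t$, a contradiction. ∎

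### A.3 Proof of Theorem 1

By Theorems 2 and 4, proved below, the run is accurate with probability at least $1-\delta$. Lemma 2 then gives the guarantee on the output.

Since $\kappa\le\min\{M_1r,\Delta\}$, we have $T=O(\bar\Delta/\kappa)$. Therefore
$$
TK=\tilde O\Big(\frac{\bar\Delta M_1^2}{\mu^3\epsilon^4}\Big)=\tilde O(N),\qquad \frac{TM_1r}\kappa=O\Big(\frac{\bar\Delta M_1}{\mu^2\epsilon^3}\Big). \tag{11}
$$
Algorithm 2 and the estimates $v_t$ use $2TK$ fresh samples and $3TK$ evaluations in total. Adding the costs in Theorem 4 completes the proof. ∎

### A.4 Proof of Theorem 2

Fix $t$, and condition on the data of all estimators and on the history through the formation of $u_t$. Define the strongly convex functions
$$
H_i(y)=c_i+f_i(y)-f_i(x_t)+\tfrac{\hat\rho}2\|y-x_t\|^2,\qquad i\in I_t,
$$
and let $y^*$ minimize $\max_iH_i$ over $\mathcal Y_t$. Let $\mathbb E_s$ denote expectation given the history before $i_s$ is drawn. By Lemma 1 and (2),
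$$
\mathbb E_s[c_i+w_{s,i}]=H_i(z_s),\qquad
\mathbb E_s\big[V_s^\top(z_s-y^*)\big]\ge\lambda_s^\top\big(H(z_s)-H(y^*)\big).
$$
Since $\hat\rho\epsilon\le M_1$, we have $|w_{s,i}|\le W$, $\|V_s\|\le2M_1$ and $|V_s^\top(z_s-y^*)|\le2W$.

*Primal regret.* Nonexpansiveness of the projection and $\|z_1-y^*\|\le r$ give
$$
\sum_sV_s^\top(z_s-y^*)\le\frac{r^2}{2\eta'}+2\eta'KM_1^2=W\sqrt K. \tag{12}
$$

*Dual regret.* Let $A_s=\sum_{i\in I_t}\exp\big(\eta\sum_{s'\le s}(c_i+w_{s',i})\big)$. By Hoeffding's lemma and Jensen's inequality,
$$
\log\frac{A_s}{A_{s-1}}=\log\sum_i\lambda_{s,i}e^{\eta w_{s,i}}-\log\sum_i\lambda_{s,i}e^{-\eta c_i}\le\eta\lambda_s^\top(c+w_s)+\frac{\eta^2W^2}2 .
$$
The size of $c$ does not enter the quadratic term. Summing and using $\log A_0\le\Lambda$, we obtain
$$
\max_i\sum_s(c_i+w_{s,i})\le\sum_s\lambda_s^\top(c+w_s)+\tfrac32W\sqrt{K\Lambda}. \tag{13}
$$

*Sampling errors.* By the Azuma–Hoeffding inequality, each of the following at most $m+3$ inequalities fails with probability at most $e^{-\Lambda}$:
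$$
\sum_sH_i(z_s)\le\sum_s(c_i+w_{s,i})+W\sqrt{2K\Lambda}\qquad(i\in I_t),
$$
$$
\sum_s\lambda_s^\top(c+w_s)\le\sum_s\lambda_s^\top H(z_s)+W\sqrt{2K\Lambda},
$$
$$
\sum_s\lambda_s^\top\big(H(z_s)-H(y^*)\big)\le\sum_sV_s^\top(z_s-y^*)+2W\sqrt{2K\Lambda}.
$$
Combine them with (12), (13) and convexity. Since $\frac52+4\sqrt2<9$,
$$
\max_iH_i(x_{t+1})\le\max_iH_i(y^*)+9W\sqrt{\Lambda/K}\le\max_iH_i(y^*)+\kappa/8 .
$$
The functions $\max_iH_i$ and $h_t$ differ by at most $\max_i|u_{t,i}-f_i(x_t)|$. This gives the claimed inequality.

Finally, by Hoeffding's inequality, the error of $v_t$ is at most $M_1r\sqrt{2\Lambda/K}\le\kappa/8$ except with probability $2e^{-\Lambda}$. The total failure probability is at most $T(m+5)e^{-\Lambda}=\delta/2$. ∎

### A.5 Proof of Theorem 3

Define
$$
\chi(t)=(|t|-1)_+=|t-\psi(t)|,\qquad \Psi(t)=\tfrac12\psi(t)^2+\chi(t).
$$
Then $\Psi'=\psi$ is 1-Lipschitz and $0\le\Psi(t)\le|t|$. The cap on updates ensures $|b_j|\le k$.

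Each level makes at most $k$ updates and $k$ stops. So there are at most $2kJ$ draws in Algorithm 3, and at most $3kJ$ draws when selections are included. Let $R_j$ be the final number of updates at level $j\ge1$, and let $R_0\le k$ be the number of selections. Put $Z_j=\sum_{i=j}^JR_i$ and $Z_{J+1}=0$.

**Step 1: empirical and population means agree within a factor of two in expectation.** Let the *transcript* $\omega$ consist of the user's randomness and the outcomes of all draws. It determines the queries, the functions $b_j$ and the counts $R_j$.

Fix a prefix of the transcript and replace one sample. Each residual changes by at most $16/n$. Each stored answer changes by at most $16J/n$, so each selection score changes by at most $4/(n\tau)$. Hence the probability of any outcome of the next draw changes by a factor of at most $e^{\varepsilon_0}$, where
$$
\varepsilon_0=\frac{32L}{n\tau}\le\frac1{4\sqrt{3kJL}} .
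$$

We use the advanced composition theorem (Dwork and Roth, 2014, Theorem 3.20). It states that an adaptive sequence of $C$ draws, each $\varepsilon_0$-differentially private, is $(\varepsilon_1,e^{-L})$-differentially private with
$$
\varepsilon_1=\varepsilon_0\sqrt{2CL}+C\varepsilon_0(e^{\varepsilon_0}-1).
$$
For $C=3kJ$, this gives $\varepsilon_1\le\sqrt2/4+1/8<\log2$. So if $\omega$ and $\omega'$ arise from data sets that differ in one sample, then $\Pr(\omega\in A)\le2\Pr(\omega'\in A)+e^{-L}$ for every event $A$.

Let $\phi_\omega$ be a function of $\xi$ with values in $[0,k]$ that is determined by $\omega$. We claim that, for every block $i$,
$$
\mathbb EP_i\phi_\omega\le2\,\mathbb EP\phi_\omega+ke^{-L},\qquad
\mathbb EP\phi_\omega\le2\,\mathbb EP_i\phi_\omega+ke^{-L}. \tag{14}
$$
Take a sample $\xi$ in $S_i$, and let $\omega'$ be the transcript after replacing it by an independent copy. Given both data sets, integrating the privacy inequality over level sets compares $\mathbb E\phi_\omega(\xi)$ and $\mathbb E\phi_{\omega'}(\xi)$ in both directions. Unconditionally, $\omega'$ is independent of $\xi$ and has the law of $\omega$, so $\mathbb E\phi_{\omega'}(\xi)=\mathbb EP\phi_\omega$. Averaging over $S_i$ proves (14).

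**Step 2: each update raises a potential.** Let $\mathcal E_1$ be the event that every draw in Algorithm 3 picks an option whose value is within $\tau$ of the largest. One draw violates this with probability at most $2pe^{-L}$. Hence $\Pr(\mathcal E_1^c)\le4kJpe^{-L}$.

On $\mathcal E_1$, every update has $\varsigma e_j(q)\ge\tau$. At every stop, $|e_j(q)|\le3\tau$ for all $q$ in the current list.

Define
$$
\Phi_j(b)=(P_j-P_{j+1})b-8P_0\Psi(b).
$$
Since $\Psi'$ is 1-Lipschitz and $|q|\le1$, on $\mathcal E_1$ an update raises $\Phi_j(b_j)$ by at least
$$
\frac\tau8\,\varsigma e_j(q)-4\Big(\frac\tau8\Big)^2\ge\frac{\tau^2}{16}.
$$
Therefore the final function $b_j$ satisfies
$$
\Phi_j(b_j)\ge R_j\tau^2/16\quad\text{on }\mathcal E_1. \tag{15}
$$

**Step 3: short descriptions.** Record each update by its round, level, query index and sign. Record each selection by its round, the level $0$ and its outcome. These records belong to an alphabet of size at most $2kp(J+1)\le e^L/2$. Let $\mathcal R_j$ be the chronological list of records with level at least $j$. It is a word of length $Z_j$.

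Generate the draws from independent uniform seeds, one for each selection and one for each triple (round, level, repetition). For $1\le j\le J+1$, let $\mathcal G_j$ be generated by these seeds, the user's randomness and the blocks $S_0,\dots,S_{j-1}$.

Given $\mathcal G_j$, the word $\mathcal R_{j-1}$ determines all queries and all functions $b_i$. To see this, replay the protocol in order:

- Events of level at least $j-1$ are read from the word. If $j=1$, this includes the selections.
- A level $i$ with $1\le i\le j-2$ is simulated. It needs only its seeds and $S_0,S_i,S_{i+1}$.
- If $j\ge2$, selections are simulated. The stored answers need only $S_0$, $S_1$ and the functions $b_i$ already reconstructed.

Apply this replay to an arbitrary word $w$, and call the final level-$j$ function $b_j^w$. Set it to zero if $w$ is malformed. For fixed $w$ and $j\le J$, this function is $\mathcal G_j$-measurable, while $S_j$ and $S_{j+1}$ are independent of $\mathcal G_j$.

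For a fixed function $\phi$ with $|\phi|\le1$ and independent samples $\xi,\xi'$, the variable $X=\phi(\xi)-\phi(\xi')$ is symmetric and $|X|\le2$. Thus
$$
\mathbb Ee^X=\mathbb E\cosh X\le1+\mathbb EX^2\le\exp\big(2P(\phi^2)\big).
$$
Markov's inequality gives $\Pr\big[(P_j-P_{j+1})\phi>2P(\phi^2)+v/n\big]\le e^{-v}$.

Apply this conditionally on $\mathcal G_j$ with $\phi=\psi(b_j^w)$ and $v=(|w|+1)L$. Sum over all words and over $j\le J$. We obtain an event $\mathcal E_2$ with $\Pr(\mathcal E_2^c)\le2Je^{-L}$ on which the final functions satisfy
$$
(P_j-P_{j+1})\psi(b_j)\le2P\big(\psi(b_j)^2\big)+\frac{(Z_{j-1}+1)L}n,\qquad j=1,\dots,J. \tag{16}
$$
Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Then $\Pr(\mathcal E^c)\le6kJpe^{-L}$.

**Step 4: each level makes few updates.** For $1\le j\le J$, let $\mathcal A_j=\{R_j>Z_{j-1}/4\}$. With $b_j$ the final function, set
$$
Q_j=2P\big(\psi(b_j)^2\big)+(P_j+P_{j+1})\chi(b_j)-8P_0\Psi(b_j).
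$$
Always $Q_j\ge-8k$. On $\mathcal E$, inequalities (15) and (16) give
$$
Q_j\ge\frac{R_j\tau^2}{16}-\frac{(Z_{j-1}+1)L}{n}.
$$
On $\mathcal A_j$, integrality gives $R_j\ge1$ and $Z_{j-1}+1\le4R_j$. Since $L/n\le\tau^2/128$, it follows that $Q_j\ge\tau^2/32$ on $\mathcal A_j\cap\mathcal E$.

The event $\mathcal A_j$ is determined by the transcript. Apply the first inequality of (14) to $\mathbf 1_{\mathcal A_j}\chi(b_j)$ on blocks $j$ and $j+1$. Then apply the second to $\mathbf 1_{\mathcal A_j}\Psi(b_j)$ on block $0$. Using $2\psi^2+4\chi=4\Psi$, we get
$$
\mathbb E[\mathbf 1_{\mathcal A_j}Q_j]\le\mathbb E\big[\mathbf 1_{\mathcal A_j}\big(4P\Psi(b_j)-8P_0\Psi(b_j)\big)\big]+2ke^{-L}\le6ke^{-L}.
$$
Consequently,
$$
\Pr(\mathcal A_j\cap\mathcal E)\le\frac{32}{\tau^2}\big(6ke^{-L}+8k\Pr(\mathcal E^c)\big)\le\frac{1728k^2Jp}{\tau^2}e^{-L}.
$$

**Step 5: the last block is not overfitted.** Suppose $\mathcal E$ holds and no $\mathcal A_j$ occurs. If $Z_{j+1}\le Z_j/2$, then $Z_j\le2R_j\le Z_{j-1}/2$. Starting from $Z_{J+1}=0$, backward induction gives $Z_j\le Z_{j-1}/2$ for all $j\ge1$.

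Since $Z_0\le Z_1+k$, we have $Z_0\le2k$. Hence $R_j\le k/2$ for $j\ge1$, so no level reaches its cap. Also $Z_J\le2k/2^J<1$, so $\mathcal R_J$ is empty.

By Step 3 with $j=J+1$, the actual queries are then those obtained by replaying the empty word. The replayed queries number at most $kp$ and are independent of $S_{J+1}$. By Hoeffding's inequality, they all satisfy $|P_{J+1}q-Pq|\le\tau$ outside an event of probability at most $2kpe^{-n\tau^2/2}\le2kpe^{-L}$.

When an answer is stored, every level has just drawn "stop". Thus
$$
|a(q)-Pq|\le|P_{J+1}q-Pq|+\sum_{j=1}^J|e_j(q)|\le(3J+1)\tau\le\alpha .
$$
The total failure probability is at most $(6+1728+2)k^2J^2p\,\tau^{-2}e^{-L}\le\delta'$. The sample count follows from $J=O(L)$. ∎

### A.6 Proof of Theorem 4

We have $\|x_t-x_{t-2^\ell}\|\le2^\ell r$. By Lemma 1 and Assumption 1B, all queries in (8) therefore take values in $[-1,1]$.

If $\ell(t)<\bar\ell$, then $\ell(t')>\ell(t)$. Unrolling (8) writes $u_{t,i}$ as a sum with at most one term $B_\ell a_\ell(q)$ from each estimator. If every answer is replaced by $Pq$, the sum telescopes to $f_i(x_t)$.

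*The protocol is respected.* Fix $\ell$. Regard the rest of the algorithm, including the other estimators with their samples and their draws in Algorithm 3, as the user of estimator $\ell$. Each of the $TK$ draws of an index $i_s$ is one round. Queries for $u_t$ are submitted in the first round of outer iteration $t$, and one last round handles $u_T$.

The answers of estimator $\ell$ affect later queries only through the indices $i_s$. Each score in Algorithm 2 contains at most one of these answers, with coefficient at most
$$
\eta KB_\ell=\frac{\sqrt{\Lambda K}\,B_\ell}W\le\frac{73\Lambda B_\ell}\kappa\le\frac1{\alpha_\ell}.
$$
All its other terms are known to the user. Also $\alpha_\ell\le1$, because $\kappa\le B_\ell$. The test (6) is performed only after the protocol has ended. So Theorem 3 applies.

A union bound over $\ell$ shows that, with probability at least $1-\delta/2$,
$$
|u_{t,i}-f_i(x_t)|\le\sum_\ell B_\ell\alpha_\ell\le\kappa/16\quad\text{for all }t,i.
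$$

*Cost.* By Theorem 3, (11) and $B_\ell/\kappa\le M_0/\kappa\le8\sqrt N$, estimator $\ell$ holds
$$
n_\ell=\tilde O\Big(\frac{B_\ell^2}{\kappa^2}+\frac{B_\ell}\kappa\sqrt{TK}\Big)=\tilde O\Big(\frac{B_\ell}\kappa\sqrt N\Big)=\tilde O(N)
$$
samples. It receives queries at no more than $T/2^\ell$ of the times $t\ge1$, and each time costs $n_\ell$ evaluations. Since $B_\ell\le2^\ell M_1r$, these times cost $\tilde O(TM_1r\sqrt N/\kappa)$ in total. The time $t=0$ costs $\tilde O(N)$. There are $\bar\ell+1=O(\log(2+N))$ estimators. ∎

### A.7 Proof of Proposition 1

Give estimator $\ell$ at most $k_\ell=m(\lfloor T/2^\ell\rfloor+1)\le2TK$ rounds, with one query per round. Use accuracy $\alpha=\alpha_\ell/\Lambda'$ and failure probability $\delta'=\delta/(4(\bar\ell+1))$. Here $\Lambda'$ is a sufficiently large constant multiple of $\log(2+mN/\delta)$.

After each query $q$, select a point $v$ of the grid $\alpha\mathbb Z\cap[-1,1]$ with scores $-|v-a(q)|/\alpha$. The grid has $p\le3/\alpha$ points. Use the revealed number $v$ in place of $a_\ell(q)$ in (8). Algorithm 2 is now entirely part of the user.

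Except with probability $\delta'$, every selected score is within $\log(pk_\ell/\delta')$ of the best. If $|a(q)-Pq|\le\alpha$, some grid point is within $2\alpha$ of $a(q)$. By Theorem 3, except with probability $2\delta'$, all queries therefore satisfy
$$
|v-Pq|\le\alpha\big(3+\log(pk_\ell/\delta')\big)\le\alpha_\ell .
$$
The accuracy and cost bounds in Section A.6 follow as before.

Estimator $\ell$ makes $\tilde O(k_\ell)$ draws, each costing $O(n_\ell)$ operations. The total is $\tilde O(m)$ times the evaluation bound. All other work takes $O(md)$ operations per evaluation. ∎

### A.8 Proof of Theorem 5

*The instances.* In this proof, $x^{(1)}$ and $x^{(2)}$ denote coordinates. Let $\mathcal X=[-1,1]^2$, $\beta=8\epsilon$, $S=M_0-2$, and
$$
f_0(x)=\max\{x^{(2)},-\beta x^{(1)}\},\qquad \theta_i(x,\xi)=\beta x^{(1)}-x^{(2)}+\xi_i .
$$
Subgradients are exact. The coordinates $\xi_1,\dots,\xi_m$ are independent and take values $\pm S$. Under $P^0$, all have mean $-32\epsilon^2$. Under $P^j$, for $1\le j\le m$, the mean of $\xi_j$ alone is changed to $32\epsilon^2$. Thus
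$$
g(x)=\beta x^{(1)}-x^{(2)}+2c,
$$
where $c=-16\epsilon^2$ under $P^0$ and $c=16\epsilon^2$ otherwise.

The starting point $(0,1)$ is feasible, and Assumption 1 holds with the stated constants. For the uniform Slater condition, take $y=x+(0,\frac12)$ if $x^{(2)}\le\frac12$, and $y=x$ otherwise. The resulting values are at most $\epsilon^2-\frac38$ and $\beta+2|c|-\frac12$, respectively. Both are below $-\frac14$.

*A nearly stationary point reveals the sign of $c$.* Let $x^*=(-c/\beta,c)$, and suppose $\|\hat x-x\|\le\epsilon$. Write $\hat x=x^*+(p_1,p_2)$ and
$$
E=f_0(\hat x)-c=\max\{p_2,-\beta p_1\}.
$$
Feasibility of $\hat x$ gives $p_2\ge\beta p_1$. Hence $\beta|p_1|\le E$ and $|p_2|\le E$.

Suppose $E>2\epsilon^2$. The point $y=x^*+(0,E/2)$ lies in $\mathcal X$, since its second coordinate is $(c+f_0(\hat x))/2$. It satisfies
$$
f_0(y)=f_0(\hat x)-\frac E2,\qquad g(y)=-\frac E2,\qquad \|y-\hat x\|\le\frac E\beta+\frac{3E}2\le\frac{2E}\beta .
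$$
In particular, $(\hat x-x)^\top(y-\hat x)\le E/4$. For $y_s=\hat x+s(y-\hat x)$, convexity gives
$$
F_x(y_s)\le F_x(\hat x)-\frac{sE}4+O(s^2),
$$
$$
G_x(y_s)\le(1-s)G_x(\hat x)+s\Big(\frac{\epsilon^2}2-\frac E4\Big)+O(s^2).
$$
For small $s>0$, this contradicts the optimality of $\hat x$.

Hence $|p_1|\le2\epsilon^2/\beta=\epsilon/4$, and $|x^{(1)}+c/\beta|\le5\epsilon/4$. Since $|c|/\beta=2\epsilon$, every nearly $\epsilon$-stationary point has $x^{(1)}>0$ under $P^0$ and $x^{(1)}<0$ under each other $P^j$.

*Testing.* A successful algorithm thus distinguishes $(P^0)^{\otimes n}$ from the mixture $\frac1m\sum_j(P^j)^{\otimes n}$. Their total variation distance must be at least $1/2$.

Put $\nu=32\epsilon^2/S\le64\epsilon^2/M_0$. Under $(P^0)^{\otimes n}$, the likelihood ratios of the $m$ alternatives are independent with mean one. Each has second moment
$$
\Big(1+\frac{4\nu^2}{1-\nu^2}\Big)^n\le e^{5n\nu^2}.
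$$
By the Cauchy–Schwarz inequality, the total variation distance is at most $\frac12\sqrt{(e^{5n\nu^2}-1)/m}$. Therefore $5n\nu^2\ge\log(m+1)$, which gives the stated bound. ∎
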